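# The Cost of Collision Avoidance in Periodic Robot Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider robots that repeat fixed programs with a common period, have collision-free home positions, and may wait without limit. The duration $L$ of the longest program is a lower bound on the cycle time. We ask how much collision avoidance can add to it. Cut the programs into moves at their collision-free waiting points. If all moves take one time unit and each conflicts with at most $\Delta$ others, we prove that the minimum cycle time is at most $L+O(\Delta\log^4(2\Delta))$. The additional time depends neither on the number of robots nor on the length of the programs. The same holds for arbitrary integer durations with a weighted degree $\Delta$, and the bound is optimal up to the logarithmic factor.

It is essential that the robots may work out of phase. If they all have to be at home at one common moment, the worst-case loss for $2\le\Delta\le L$ is $\sqrt{L\Delta}$, again up to logarithmic factors. As a consequence, unit-time job shops with maximum job length $L$ and machine loads $o(L/\log^4L)$ have makespan $(1+o(1))L$.

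**Keywords.** periodic event scheduling, robot coordination, job shop scheduling, Lovász Local Lemma

## 1 Introduction

Helmberg, Hofmann, and Wenzel [3] introduced the Cycle Time Minimization Problem (CTMP) for robot plants whose programs and collision tables are already fixed. They proved it *NP*-hard and solved industrial instances by integer programming. We study a question that precedes the optimization. Suppose that each robot on its own meets a desired cycle time. How large a reserve guarantees that the robots also meet it together?

A program of twice the length has twice as many opportunities to be held up, and every delay may be passed on to further robots. So one might expect the reserve to grow with the programs and with the plant. We show that it is bounded by a local parameter of the collision tables.

**The plants under consideration.** Each robot has a home position and may wait arbitrarily long. A *move* is the part of a program between two consecutive waiting points at which the robot obstructs nobody. Two moves $a,b$ of different robots are in *conflict*, written $a\sim b$, if some collision constraint involves both. Section 2 gives the details.

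**Definition 1** (Interference)**.** Let $l_a\in\mathbb N$ be the duration of move $a$, and put $z_{ab}:=\max\{l_a,l_b\}$. The *interference* of a plant is the smallest positive integer $\Delta$ with

$$\sum_{b\sim a}z_{ab}^2\le\Delta\,l_a\qquad\text{for all moves }a.\tag{1}$$

For moves of unit duration, $\Delta$ is the maximum degree of the conflict graph, or one if there are no conflicts. If all durations are at most $\ell$ and the moves in conflict with any given move last at most $d\geq 1$ time units in total, then $\Delta\le d\ell$, because $z_{ab}^2\le\ell\,l_al_b$.

Let $L$ be the longest program duration and $T^*$ the minimum cycle time. Our main result is

$$L\le T^*\le L+O\big(\Delta\log^4(2\Delta)\big).$$

For every $\Delta\ge8$, two robots suffice to force $T^*\ge L+\Delta/20$.

**Earlier bounds for related scheduling problems.** The hardness proof of [3] represents the vertices of a graph by robots with one constrained transition each. For these plants, greedy coloring yields a cycle time of at most $\Delta+1$. Our result can be read as a counterpart for programs of any length.

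Job shops form another special case. The jobs are the robots, operations conflict if they use the same machine, and $d$ can be taken as the maximum machine load. Leighton, Maggs, and Rao [5] obtained a makespan of $O(L+d)$ for unit operations when no job visits a machine twice. Rothvoß [7] simplified their proof and showed that a makespan of $(1+\varepsilon)(L+d)$ can be necessary for some $\varepsilon>0$. For general durations, Shmoys, Stein, and Wein [10] and Feige and Scheideler [2] gave bounds of $L+d$ times polylogarithmic factors. Repeating such a schedule gives a periodic one, but the guaranteed excess over $L$ is at least proportional to $L$. The additive bounds surveyed by Sevast'janov [8] concern the opposite regime. They compare the makespan with the machine load, and their error terms grow with the size of the jobs.

The closest work we know is that of Hromkovič, Steinhöfel, and Widmayer [4]. They consider $k$ jobs that each visit all of $L$ machines once for one time unit. They prove a makespan of $L+o(L)$ for $k=o(\sqrt L)$ and show that the worst-case excess for two jobs is of order $\sqrt L$. Corollary 14 extends their range to $k=o(L/\log^4L)$. We are not aware of an earlier bound on the excess of a cycle time over $L$ that is independent of both $L$ and the number of robots or jobs.

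Our proof uses random delays on nested time scales and the Local Lemma, as do [5] and [7]. Its counting of trees of dependent events is in the spirit of Beck [1]. The obstacle in our setting is that a single pair of robots may have many conflicts close together, so the number of collisions is not concentrated. We let such robots form a team that takes all further delays jointly. Merging agents with many mutual conflicts is a known device in search algorithms; see Sharon et al. [9]. Here the teams are formed separately in each time window and on each scale, and the main task is to prove that they can all be kept small.

**Plan of the paper.** Section 2 passes from the CTMP to moves and gives a simple bound for few robots. Section 3 proves the main result, Theorem 7, and a variant for robots that must be at home simultaneously. Section 4 constructs instances that match both bounds up to logarithmic factors.

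## 2 Modeling Moves and Their Conflicts

We first recall the model of [3]. Let $R$ be a finite ordered set of robots. Robot $r$ runs cyclically through states $0,\dots,n_r-1$, where $n_r\ge2$. Each transition to the next state has a positive integer duration. The sum of these durations is $L_r$, and $L:=\max_rL_r$. A schedule with period $T\in\mathbb N$ assigns to each state an integer departure time modulo $T$, subject to three conditions.

**Transition times.** Consecutive departures of a robot are at least the duration of the transition apart. The remaining time is spent waiting in the state reached. As in the application of [3, Remark 9], there is no upper bound other than $T-1$.

**Common period.** Every robot completes its program exactly once per period.

**Collision constraints.** A constraint names two *segments*, which are paths of consecutive transitions of two different robots. A segment is occupied from the departure at its first state to the arrival at its last state. The two open occupation intervals have to be disjoint modulo $T$.

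Call a state *free* if it is not an inner state of any segment. Throughout, we assume that state $0$ of every robot is free. This is the home position assumption of [3, Remark 4].

**Definition 2** (Cycle times)**.** The optimal value of the CTMP, that is, the smallest period of a schedule, is denoted by $T^*$. The smallest period of a schedule in which all robots are at home at time $0$ is denoted by $T^{\mathrm{home}}$.

The free states cut each program into moves, and the duration of a move is the sum of its transition durations. Every segment lies in exactly one move. Two moves are in conflict if they contain the two segments of a constraint. Applying (1) to the longer of the two moves shows that

$$z_{ab}\le\Delta\qquad\text{for }a\sim b.\tag{2}$$

**Remark 3.** If all segments are single transitions, the moves are just the transitions. Long or overlapping segments lead to longer moves. In the extreme case that only the home states are free, $\Delta$ can exceed $L$. Our bounds remain valid there, but they are most informative when free states are frequent.

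It is convenient to work with real starting times.

**Definition 4** (Timetable)**.** A *timetable* with integer period $T\ge L$ assigns to each move $a$ a real time $t_a\in[0,T)$, and hence an arc $[t_a,t_a+l_a)$ on the circle of length $T$. The arcs of each robot must be pairwise disjoint and appear in the cyclic order of its program. The arcs of conflicting moves must be disjoint.

**Lemma 5.** Rounding down the times of a timetable yields a schedule with the same period.

*Proof.* Once the order of the times is fixed, all requirements have the form $t_b-t_a+pT\ge l_a$ with $p\in\{0,1\}$. Since $T$ and $l_a$ are integers, rounding down preserves them. Execute every move without intermediate waiting. Then each segment is occupied only during its move, so all collision constraints hold. □

The following averaging argument, which is related to the use of diagonals in [4], explains the squares in (1).

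**Proposition 6.** Every plant satisfies $T^*\le L+\lceil|R|\Delta/2\rceil$.

*Proof.* Place each program without interruption on a circle of length $L$, using independent uniform rotations. Almost surely, no two moves start together. Consider an ordered pair $(a,b)$ of conflicting moves such that $b$ starts $g<l_a$ time units after $a$. Cut the circle between the two starting points and insert an arc of length $l_a-g$. Do this for all such pairs.

No forward distance between starting points decreases, and all conflicts are resolved. The expected inserted length is

$$\sum_a\sum_{b\sim a}\frac{l_a^2}{2L}\le\frac{\Delta}{2L}\sum_al_a\le\frac{|R|\Delta}{2}.$$

Take an outcome that does not exceed this value, enlarge the circle to an integer length, and apply Lemma 5. □

## 3 The Additional Cycle Time and Its Bounds

In Proposition 6, the whole plant waits for every collision. This keeps the robots aligned, so no new collisions arise, but it costs a factor $|R|$. This section removes the dependence on $|R|$.

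**Theorem 7.** There is an absolute constant $c$ such that every plant with home positions and unrestricted waiting satisfies

$$T^*\le L+c\,\Delta\log^4(2\Delta).$$

The theorem rests on a statement about random starting times on a line. We write $|X|$ for the Lebesgue measure of a Borel set $X\subset\mathbb R$.

**Proposition 8.** Let $h\ge8$ be an integer, and let $\tau,P,W>0$ satisfy

$$\Delta\le W\le2^h\qquad\text{and}\qquad5120\,h^3\Delta\,(\tau+2hW)\le PW.\tag{3}$$

Let the moves have random times $x_a\in[0,\tau)$ with $\Pr[x_a\in X]\le|X|/P$ for all Borel sets $X$. Assume that the time vectors of different robots are independent and that the intervals $[x_a,x_a+l_a)$ of each robot are pairwise disjoint. Then, for some outcome, there are times $t_a\in[x_a,x_a+3hW]$ such that

1. $t_b-t_a\ge x_b-x_a$ whenever $a,b$ belong to the same robot and $x_a\le x_b$,
2. $|t_a-t_b|\ge z_{ab}$ whenever $a\sim b$.

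We construct these times by a recursive procedure and analyze it in four lemmas.

**Time windows.** Take the complete binary tree of depth $h$, and denote the children of a node $v$ by $v0$ and $v1$. Put

$$W_i:=2^{-i}W,\qquad\theta_i:=\Big(\frac{W_i}{4h}\Big)^2,\qquad\tau_0:=\tau,\qquad\tau_{i+1}:=\frac{\tau_i}2+W_i.$$

Then $\tau_i/W_i=\tau/W+2i$. For each robot $r$ and each node $v$ of depth $i<h$, let $U_{r,v}$ be uniform on $[0,W_i]$. These variables are independent of each other and of the $x_a$. The *variables of robot $r$* are its times $x_a$ and all its $U_{r,v}$.

The procedure can be run on any nonempty set $S\subset R$, ignoring all other robots. Every run uses the same random variables. A node $v$ of depth $i$ receives some of the moves, with times $x_v(a)\in[0,\tau_i)$, and a partition of $S$ into *teams*. The root receives all moves of $S$ with the times $x_a$, and the partition into singletons.

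A conflict $a\sim b$ is *close at $v$* if $v$ receives both moves, their robots enter $v$ in different teams, and $|x_v(a)-x_v(b)|<5W_i$. The *weight* of a pair of robots at $v$ is the sum of $z_{ab}^2$ over their close conflicts. The pair is *heavy* if its weight is at least $\theta_i$.

**Processing a node.** At a node $v$ of depth $i<h$, perform the following steps.

1. *Merge.* Join the old teams along all heavy pairs. The connected components are the new teams.
2. *Repair.* For each new team made of at least two old teams, look for delays $y_a\in[0,W_i]$ of its moves at $v$ with two properties. First, $y_a\le y_b$ whenever $a,b$ belong to the same old team and $x_v(a)\le x_v(b)$. Second, $|x_v(a)+y_a-x_v(b)-y_b|\ge z_{ab}$ for all close conflicts within the new team. The admissible vectors form a compact set. If it is nonempty, take its lexicographically smallest element. In all other cases, including that of an unchanged team, put $y_a:=0$.
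3. *Shift.* For each move $a$ of a new team $K$, put $x'_v(a):=x_v(a)+y_a+U_{\min K,v}$. These times lie in $[0,2\tau_{i+1})$.
4. *Split.* Pass the moves with $x'_v(a)<\tau_{i+1}$ to $v0$ with time $x'_v(a)$. Pass the others to $v1$ with time $x'_v(a)-\tau_{i+1}$. Both children receive the new teams.

Within an old team, repairing and shifting preserve the order of the moves and do not decrease their distances. In particular, the intervals $[x_v(a),x_v(a)+l_a)$ of one robot are disjoint at every node.

**Reassembling the windows.** Let $H_i:=3(h-i)W_i$. At a leaf put $t_v(a):=x_v(a)$, and at depth $i<h$ put

$$t_v(a):=\begin{cases}t_{v0}(a)&\text{if $a$ is passed to }v0,\\ \tau_{i+1}+H_{i+1}+W_i+t_{v1}(a)&\text{if $a$ is passed to }v1.\end{cases}$$

Since $H_i=3W_i+2H_{i+1}$, induction from the leaves gives

$$x_v(a)\le t_v(a)\le x_v(a)+H_i.\tag{4}$$

The output $t_a$ is the value at the root.

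**Lemma 9.** In every run, a conflict that is close at depth $i$ has $z_{ab}\le W_i$. For $i\ge1$, all pair weights at depth $i$ are less than $4\theta_i$.

*Proof.* At the root, use (2) and $\Delta\le W$. Now let a conflict be close at a child of a node $v$ of depth $i$. Processing $v$ changes the distance of its moves by at most $2W_i$, and $5W_{i+1}+2W_i<5W_i$. So the conflict is close at $v$, too. Its robots were not merged at $v$. Hence their weight at the child, being at most their weight at $v$, is less than $\theta_i=4\theta_{i+1}$. This also gives $z_{ab}<W_i/(4h)\le W_{i+1}$. □

**Lemma 10.** Suppose that in the run on $R$ no pair is heavy at the root and no team ever has more than $h$ robots. Then the output has the properties required in Proposition 8.

*Proof.* We first show that every repair succeeds. By Lemma 9 and the assumptions, the close conflicts within a new team at depth $i$ satisfy

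$$\sum z_{ab}^2\le\binom h2\,4\theta_i\le\frac{W_i^2}{8}.$$

Delay its old teams by independent uniform amounts from $[0,W_i/2]$. Call a close conflict violated if its moves are now less than $z_{ab}$ apart. This has probability at most $4z_{ab}/W_i$. So the sum of $z_{ab}$ over the violated conflicts has expectation at most $W_i/2$.

Fix an outcome in which this sum is at most $W_i/2$ and the moves of each close conflict have distinct times. For every violated conflict, add $z_{ab}$ to the time of its later move and of all moves of the new team that are at least as late. This separates the violated conflicts and decreases no distance within the new team. The total delays are admissible.

Next, consider moves $a,b$ received by a node $v$ of depth $i$. If both are passed to the same child, the difference of their $t$-values at $v$ equals that at the child. If $a$ is passed to $v0$ and $b$ to $v1$, then (4) yields

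$$t_v(b)-t_v(a)\ge x'_v(b)-x'_v(a)+W_i\ge W_i.\tag{5}$$

With $g:=x_v(b)-x_v(a)$, induction from the leaves therefore gives

$$t_v(b)-t_v(a)\ge g\qquad\text{if $g\ge0$ and $a,b$ enter $v$ in the same team},\tag{6}$$

$$t_v(b)-t_v(a)\ge g-4W_i\qquad\text{if }g\ge4W_i.\tag{7}$$

For (7), observe that the difference after the shift is at least $g-2W_i\ge4W_{i+1}$, and that $2W_i+4W_{i+1}=4W_i$.

At the root, (4) and (6) give the range of $t_a$ and the first property. For the second, let $a\sim b$. If this conflict is not close at the root, (7) gives $|t_a-t_b|\ge W\ge z_{ab}$. Otherwise, let $v$ be the deepest non-leaf node at which it is close, and let $i$ be its depth.

If the two robots are merged at $v$, the repair separates the moves by $z_{ab}$. The common shift keeps this distance, and by (5) or (6) it does not decrease afterwards.

If they are not merged, then $1\le z_{ab}^2<\theta_i$. This implies $z_{ab}\le W_{i+1}$. It also implies $i<h-1$, since $W_{h-1}\le2$. If the moves go to different children, (5) suffices. If they go to the same child, they enter it in different teams and their conflict is not close there. So their distance is at least $5W_{i+1}$, and (7) leaves at least $W_{i+1}\ge z_{ab}$. □

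It remains to keep the teams small. The source of independence is that a team evolves as if the other robots did not exist.

**Lemma 11.** Let $S\subset S'$ be a union of teams that enter $v$ in the run on $S'$. Then the moves, times, and teams received by $v$ in the run on $S$ are the restrictions to $S$ of those received in the run on $S'$.

*Proof.* This is clear at the root. Otherwise, $S$ is also a union of teams entering the parent of $v$, and by induction the data received there agree. At the parent, no heavy pair joins $S$ to $S'\setminus S$, and the weights within $S$ are the same in both runs. So both runs form the same new teams within $S$. The remaining steps treat each team using only its own data and variables. □

For a nonempty set $K\subset R$, let $\mathcal E(K,v)$ be the event that $K$ enters $v$ as a single team in the run on $K$. Let $x_v^K(b)$ denote the times in that run. Any condition on $x_v^K(b)$ is understood to include that $v$ receives $b$. These objects depend only on the variables of the robots in $K$.

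Define $p_i(k)$ as the least number such that

$$\sum_{K\ni r,\ |K|=k}\Pr[\mathcal E(K,v)]\le p_i(k),\tag{8}$$

$$\sum_{K\ni r,\ |K|=k}\Pr\big[\mathcal E(K,v),\ x_v^K(b)\in X\big]\le p_i(k)\,\frac{|X|}{P}\tag{9}$$

hold for all nodes $v$ of depth $i$, all robots $r$, all moves $b$ of $r$, and all Borel sets $X$. The Local Lemma needs only (8). The induction also needs (9), which says that repairs cannot concentrate a move at a particular time.

**Lemma 12.** For $0\le i\le h$, one has $\sum_kp_i(k)\,4^k\le8$.

*Proof.* Put

$$f_i(\xi):=\sum_kp_i(k)\,\xi^k,\qquad\kappa:=\frac1{32h},\qquad\gamma:=8\kappa,\qquad\xi_i:=8(1-\gamma)^{2i}.$$

Bernoulli's inequality gives $\xi_i\ge4$, so it suffices to show $f_i(\xi_i)\le8$. This holds for $i=0$, since $p_0(1)\le1$ and $p_0(k)=0$ for $k>1$. Assume it for some $i<h$. Fix a node $v$ of depth $i$ and a child $v'$.

*Step 1: Attaching one team.* Fix a robot $s$ and, for some of its moves, times $x(a)\in[0,\tau_i)$ with disjoint intervals $[x(a),x(a)+l_a)$. Let $M$ consist of those of these moves that have $l_a\le W_i$. Their total duration is at most $\tau_i+W_i$.

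Say that a set $K\not\ni s$ *attaches to $s$* if $\mathcal E(K,v)$ holds and $\sum z_{ab}^2\ge\theta_i$, where the sum runs over the conflicts between $a\in M$ and moves $b$ of $K$ with $|x_v^K(b)-x(a)|<5W_i$. Markov's inequality, followed by (9), (1), and (3), yields

$$\begin{aligned}\sum_{|K|=k}\Pr[K\text{ attaches to }s]&\le\frac1{\theta_i}\sum_{a\in M}\sum_{b\sim a}z_{ab}^2\;p_i(k)\frac{10W_i}{P}\\&\le\frac{160h^2\Delta}{P}\cdot\frac{\tau_i+W_i}{W_i}\;p_i(k)\\&\le\frac{160h^2\Delta(\tau+2hW)}{PW}\;p_i(k)\le\kappa\,p_i(k).\end{aligned}\tag{10}$$

*Step 2: Trees of teams.* Suppose that $r\in K$ and that $\mathcal E(K,v')$ holds. In the run on $K$, the teams $K_0\ni r,K_1,\dots,K_n$ entering $v$ are connected by heavy pairs. Choose a spanning tree rooted at $K_0$. Each other team then has a parent robot, which lies in the parent team and forms a heavy pair with one of its members.

By Lemmas 9 and 11, $\mathcal E(K_0,v)$ holds and each $K_j$ with $j\ge1$ attaches to its parent robot. Here, the times of a parent robot are taken from the run on its own team.

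Describe such a tree by its *shape*. The shape records the size of the root team and, for each of its robots in increasing order, an ordered list of the shapes of the subtrees attached there. Fix a shape with team sizes $k_0,\dots,k_n$. Fix also $K_0$ and the values of its variables. Summed over all choices of $K_1,\dots,K_n$ that make the teams pairwise disjoint, the probability of all required attachments is at most

$$\prod_{j=1}^n\kappa\,p_i(k_j).\tag{11}$$

Indeed, runs on disjoint sets are independent. So we can fix all teams except one leaf, condition on their variables, and sum over the leaf by (10). Removing the leaves one after another gives (11).

*Step 3: The time of a given move.* Let $b$ be a move of $r$ and let $X$ be a Borel set. Put $X':=X$ if $v'=v0$ and $X':=X+\tau_{i+1}$ if $v'=v1$. By Lemma 11, the condition $x_{v'}^K(b)\in X$ implies

$$x_v^{K_0}(b)+y_b+U_{\min K,v}\in X'.$$

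The merges, attachments, and repairs at $v$ do not depend on $U_{\min K,v}$. For $j=1,2$, define

$$\psi_j(x):=\frac{|X'\cap[x,x+jW_i]|}{W_i},\qquad\text{so that}\qquad\int\psi_j(x)\,dx=j\,|X|.$$

Condition on all variables except $U_{\min K,v}$. If $n=0$, then $y_b=0$, and the probability of the above condition is at most $\psi_1(x_v^{K_0}(b))$. If $n\ge1$, then $y_b\in[0,W_i]$, and it is at most $\psi_2(x_v^{K_0}(b))$.

Both bounds depend only on the variables of $K_0$. We can therefore apply (11) and then sum over $K_0$, integrating $\psi_j$ by means of (9). The same computation without the factor $\psi_j$ applies to (8). Together they give

$$p_{i+1}(k)\le p_i(k)+2\sum p_i(k_0)\prod_{j=1}^n\kappa\,p_i(k_j),\tag{12}$$

where the sum runs over the shapes with $n\ge1$ and $k_0+\dots+k_n=k$.

*Step 4: Summing over shapes.* Put $\xi:=\xi_{i+1}=(1-\gamma)^2\xi_i$. Give a team of size $k$ the value $\kappa\,p_i(k)\,\xi^k$, and give a shape the product of the values of its teams. Let $g_m$ be the total value of all shapes with at most $m$ levels, so that $g_0=0$. If $g_m\le\gamma$, the ordered lists of such shapes have total value $(1-g_m)^{-1}$. Hence

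$$g_{m+1}=\kappa\,f_i\Big(\frac{\xi}{1-g_m}\Big)\le\kappa\,f_i(\xi_i)\le\gamma.$$

So $g_m\le\gamma$ for all $m$. Omitting the factor of the root, the shapes with root size $k$ and $n\ge1$ thus have total value at most $(1-\gamma)^{-k}-1$. By (12) and the inequality $2u-1\le u^2$,

$$f_{i+1}(\xi)\le\sum_kp_i(k)\,\xi^k\big(2(1-\gamma)^{-k}-1\big)\le f_i\big(\xi(1-\gamma)^{-2}\big)=f_i(\xi_i)\le8.\qquad\square$$

We use the asymmetric form of the Lovász Local Lemma; see [6]. Suppose that each of finitely many events has probability at most $1/8$ and is mutually independent of all the others except for a family of total probability at most $1/4$. Then, with positive probability, none of the events occurs.

*Proof of Proposition 8.* We consider two kinds of bad events. The first is that a given pair of robots is heavy at the root. The second is $\mathcal E(K,v)$, where $v$ is a leaf and $h<|K|\le2h$.

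Fix a robot. By (10) with $i=0$ and $k=1$, the events of the first kind involving it have total probability at most $1/(32h)$. By (8) and Lemma 12, those of the second kind contribute at most $2^h\cdot8\cdot4^{-h-1}=2^{1-h}$. For $h\ge8$, the sum is at most $1/(8h)$. Every bad event depends on the variables of at most $2h$ robots. So the Local Lemma provides an outcome without bad events.

Suppose that for this outcome the run on $R$ forms a team of more than $h$ robots. Let $v$ be a node of minimum depth at which this happens. The teams entering $v$ have at most $h$ robots each. Inside the large new team, collect old teams one by one along heavy pairs until their union $K$ first has more than $h$ robots. Then $|K|\le2h$.

By Lemma 11, the run on $K$ merges all of $K$ at $v$. So a bad event occurs at every leaf below $v$, which is a contradiction. Lemma 10 now completes the proof. □

*Proof of Theorem 7.* Let $h\ge8$ be the smallest integer with $2^h\ge10240\,h^3\Delta$. Then $h=O(\log(2\Delta))$. The choices

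$$W:=10240\,h^3\Delta,\qquad\tau:=P:=\max\{L,2hW\}$$

satisfy (3). Let $o_a$ be the total duration of the moves preceding $a$ in its program. Choose independent uniform phases $\varphi_r\in[0,P)$, and put $x_a:=(\varphi_r+o_a)\bmod P$ for the moves of robot $r$. Take the times $t_a$ from Proposition 8 and let $T:=P+3hW+\Delta$.

For moves of one robot with $x_a<x_b$, we have

$$t_b-t_a\ge x_b-x_a\ge l_a\qquad\text{and}\qquad t_a+T-t_b\ge x_a+P-x_b\ge l_b.$$

For conflicting moves, we have $|t_a-t_b|\ge z_{ab}$ and $T-|t_a-t_b|\ge\Delta\ge z_{ab}$. So $t$ is a timetable, and Lemma 5 gives

$$T^*\le T\le L+5hW+\Delta=L+O(\Delta h^4).\qquad\square$$

If all robots must be at home together, the phases have to be paid for by initial waiting. Balancing this cost against the others gives the following bound.

**Theorem 13.** Under the assumptions of Theorem 7 and with $\lambda:=\log(2L\Delta)$,

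$$T^{\mathrm{home}}\le L+O\big(\sqrt{L\Delta}\,\lambda^2+\Delta\lambda^4\big).$$

*Proof.* Put $W:=\lceil\max\{102\,h\sqrt{L\Delta},\ 30720\,h^3\Delta\}\rceil$, where $h\ge8$ is the smallest integer for which this value is at most $2^h$. Then $h=O(\lambda)$. Let $P:=hW$ and $\tau:=L+P$. Both $5120h^3\Delta L$ and $5120h^3\Delta\cdot3hW$ are at most $hW^2/2$, so (3) holds.

Apply Proposition 8 to $x_a:=\varphi_r+o_a$ with independent uniform phases $\varphi_r\in[0,P)$. Every robot then performs its moves in program order within $[0,L+4hW]$, and conflicting moves do not overlap. Rounding down preserves these properties. □

Both proofs use only the durations, the order, and the conflicts of the moves. So they apply to job shops, where $\Delta\le d\ell$.

**Corollary 14.** Consider a job shop with positive integer processing times at most $\ell$, machine loads at most $d$, and maximum job length $L$. Jobs may revisit machines.

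1. There is a nonpreemptive periodic schedule with period $L+O(d\ell\log^4(2d\ell))$ in which every job runs once per period and ends by the start of its next run.
2. With $\lambda:=\log(2Ld\ell)$, the minimum makespan is $L+O(\sqrt{Ld\ell}\,\lambda^2+d\ell\lambda^4)$. In particular, it is $(1+o(1))L$ as $L\to\infty$ if $d\ell=o(L/\log^4L)$.

## 4 Worst-Case Instances

Both constructions use two robots, and all their segments are single transitions. The first shows that Theorem 7 is optimal up to its logarithmic factor. It also shows that the product $d\ell$ is the right measure when durations vary.

**Theorem 15.** Let $\ell$ be odd and let $d\ge8$ be a multiple of $\ell$. For every sufficiently large multiple $L$ of $\ell$, there is a plant with two programs of duration $L$ and the following properties. All moves last at most $\ell$, the moves in conflict with any given move last $d$ in total, $\Delta=d\ell$, and

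$$T^*\ge L+\frac{\Delta}{20}.$$

*Proof.* Put $q:=(\ell+1)/2$ and $L=n\ell$ with $n>dq$. Robot $r$ has $L$ unit transitions, indexed modulo $L$. Robot $s$ has $n$ transitions of duration $\ell$, indexed modulo $n$. Transition $j$ of $s$ conflicts with the $d$ distinct transitions

$$iq-j\ell\pmod L,\qquad i=1,\dots,d,$$

of $r$. Since $q$ is invertible modulo $\ell$, each transition of $r$ has exactly $d/\ell$ conflicts. This gives the stated parameters.

Take a schedule with period $L+w$, so that each robot waits $w$ time units per period. Extend the schedule and the indices of the transitions to all integers. When $s$ starts transition $j$, let $y_j$ be the index of the next transition to be performed by $r$. Put $u_j:=y_j+j\ell$. If $s$ waits $w_j$ time units after transition $j$, then

$$\ell\le u_{j+1}-u_j\le2\ell+w_j.$$

Let $\nu$ be the number of indices $j$ with $1\le u_j\le dq$. These indices are consecutive, and $\nu+1\le dq+1\le n$. For each of them, some $i\in\{1,\dots,d\}$ satisfies $0\le iq-u_j\le q-1$. The blocked transition $iq-j\ell$ is then at most $q-1$ positions ahead of $y_j$. So $r$ waits at least $\ell-q+1\ge\ell/2$ time units during transition $j$. It follows that $w\ge\nu\ell/2$.

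On the other hand, the sequence $u_j$ passes from a value at most $0$ to a value above $dq$ in $\nu+1$ steps. Hence

$$\frac{d\ell}{2}\le dq<2\ell(\nu+1)+w\le5w+2\ell.$$

Thus $w>(d-4)\ell/10\ge d\ell/20$. □

The second construction shows that the dependence on $L$ in Theorem 13 is unavoidable. The square root of $L$ already appears in the two-job instances of [4].

**Theorem 16.** For all integers $2\le d\le L$, there is a plant with two robots of $L$ unit transitions each such that $\Delta\le d$ and

$$T^{\mathrm{home}}\ge L+\frac{\sqrt{Ld}}{6}.$$

*Proof.* Put $g:=\lfloor\sqrt{Ld}/2\rfloor$ and $m:=2g+1$. Then $d\le m\le\frac32\sqrt{Ld}\le2L$. Number the transitions of both robots by $0,\dots,L-1$. Let transition $i$ of the first robot conflict with transition $j$ of the second if

$$|i-j|\le g\qquad\text{and}\qquad(i+j)\bmod m<d.$$

For fixed $i$, the first condition admits at most $m$ consecutive values of $j$, and vice versa. So $\Delta\le d$.

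Consider a schedule with period $L+w$ in which both robots are at home at time $0$. If $w>g$, then $w>\sqrt{Ld}/2$ and we are done. Otherwise, the numbers $i,j$ of transitions completed by an integer time $t\in[0,L+w]$ both lie in $[t-w,t]$, so that $|i-j|\le g$.

The sum $i+j$ grows from $0$ to $2L$ in steps of at most two. Whenever its residue modulo $m$ is less than $d$, at most one robot can advance. For each $0\le k<\lfloor2L/m\rfloor$, the sum therefore attains all values $km+1,\dots,km+d-1$. It leaves each of them in a step during which one robot waits. The two robots wait $2w$ time units in total, so

$$2w\ge(d-1)\Big\lfloor\frac{2L}m\Big\rfloor\ge\frac d2\cdot\frac Lm\ge\frac{\sqrt{Ld}}3.\qquad\square$$

## 5 Conclusion and Outlook

For plants with home positions and unrestricted waiting, the worst-case cost of collision avoidance is $\Delta$ up to a factor $O(\log^4(2\Delta))$. At fixed interference, it stays bounded as programs get longer and robots are added. If all robots have to be at home at one moment, already two robots with $\Delta\le2$ can lose time of order $\sqrt L$.

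Theorem 7 is an existence result with a large constant. For plants of about ten robots, such as those in [3], Proposition 6 gives the better numerical bound.

We do not know whether $T^*\le L+O(\Delta)$ always holds. This would imply a makespan of $O(L+d)$ for unit-time job shops in which jobs may revisit machines. It would also be useful to have a parameter finer than $\Delta$ for programs with long chains of overlapping segments, since our schedules make no use of waiting inside a move.
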